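# Yield Estimation from Three Parts Under Many Rarely Violated Gaussian Specifications

Claude

*Autonomous unpublished manuscript*

**Featured Application**

The results determine how many parts must be measured to estimate the yield of a product with very many Gaussian quality characteristics, each of which is seldom out of specification.

**Abstract**

We study yield estimation from a fixed number $N$ of parts when each of $D$ Gaussian characteristics has unknown mean and variance and violates its specification interval with probability at most $\epsilon$. We let $\epsilon\to0$ with $\ln D/\ln(1/\epsilon)\to K$. For independent characteristics, three parts suffice for the worst-case Mean Squared Error (MSE) to vanish, however large $D$ is. Two parts suffice if and only if $K\le2$. For $K>2$ and $N\ge3$, the minimax MSE is asymptotic to an explicit constant times $(\ln(1/\epsilon))^{-(N-2)/2}$. For $K<2$, it is at most a positive power of $\epsilon$, already with two parts. When $D\ge1/\epsilon$, neither pass/fail counting nor the Gaussian plug-in estimator is uniformly consistent. For $N\ge3$, the logarithmic upper bound persists under unknown correlation if the largest eigenvalue of the correlation matrix is at most $\epsilon^{-\beta}$ with $\beta<1$. The range of $\beta$ cannot be extended to include $1$.

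**Keywords:** minimax estimation; noise sensitivity; probability; quality control; yield

## 1. Introduction

A manufactured product may have to meet a very large number of specifications. Even when each is rarely violated, the probability of meeting all of them, called the yield, can lie anywhere between zero and one. During process development, this probability must often be estimated from a handful of parts.

Sano et al. [1] compare two estimators: the fraction of conforming parts, and the probability of the specification box under a fitted Gaussian distribution with independent coordinates. They show that the second is at least as accurate as the first when the model is correct, the dimension is fixed and $N\to\infty$. Their experiments, however, use as few as two parts per setting. This suggests holding $N$ fixed and asking whether many specifications can take the place of many parts. Can the yield be estimated to arbitrary accuracy from a bounded number of parts, and if so, from how few?

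For one characteristic, the best unbiased estimator of the fraction defective is classical [2], and its MSE has been compared with that of maximum likelihood [3]. With many characteristics and fixed $N$, no individual mean or variance can be estimated consistently, as in the problem of Neyman and Scott [4]. Sums over many such units may nevertheless be estimable. Zhang [5] gives information bounds for sums in mixture models. Polyanskiy and Wu [6] characterize minimax risks of separable functionals up to constant factors under general conditions, and use complex analysis to locate phase transitions in species problems. Our lower bound follows this tradition. To our knowledge, the yield problem has not been treated in this regime, where the quantity of interest is a sum of vanishingly small probabilities.

Two further ideas are borrowed. One is to inflate variances and extrapolate back, as in empirical simulation extrapolation [7] and scaled-sigma sampling [8]. The other is noise sensitivity [9,10], the tendency of some high-dimensional events to decorrelate under a small perturbation.

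This article makes three contributions:

- For independent characteristics, $K>2$ and $N\ge3$, it gives the minimax MSE with its exact constant, among all estimators, biased or not.
- For independent characteristics, it proves that two parts suffice exactly when $K\le2$.
- It shows that three parts suffice under unknown correlation with largest eigenvalue at most $\epsilon^{-\beta}$, $\beta<1$, and that this range of exponents is sharp.

Section 2 defines the estimators and states the theorems. Section 3 compares them with the estimators in [1], and Section 4 concludes. The proofs are in the appendices.

## 2. Materials and Methods

### 2.1. Estimation of Yields from Independent Characteristics

#### A. Problem formulation

We observe independent parts $\mathbf y_1,\dots,\mathbf y_N\sim\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ in $\mathbb R^D$, where $\boldsymbol\mu$ and the positive definite matrix $\boldsymbol\Sigma$ are unknown. The specification area $S=S_1\times\dots\times S_D$ is a known product of bounded intervals $S_d=[a_d,b_d]$, $a_d<b_d$. For a generic part $\mathbf y$, put

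$$p_*=\Pr(\mathbf y\in S),\qquad q_d=\Pr(y_d\notin S_d),\qquad \lambda=\sum_d q_d .$$

Let $\mathcal P(D,\epsilon,\Lambda)$ be the class of such distributions in which every $q_d\le\epsilon$ and the correlation matrix has largest eigenvalue at most $\Lambda$. The minimax MSE is

$$R_N(D,\epsilon,\Lambda)=\inf_{\hat p}\ \sup_{\mathcal P(D,\epsilon,\Lambda)}\mathbb E\big[(\hat p-p_*)^2\big].$$

By rescaling, it does not depend on $S$. The case $\Lambda=1$ is the independent model of [1], and we then write $R_N$.

Throughout, $N$ is fixed, $\epsilon\to0$, and $D=D(\epsilon)$. We write $\bar\Phi$ for the standard normal upper tail and set

$$L=\ln(1/\epsilon),\qquad z=\bar\Phi^{-1}(\epsilon),\qquad \ell=z^2/2\sim L,\qquad m=N-2 .$$

Statements involving $K$ assume that $\ln D/L\to K\in[0,\infty]$. Since $q_d\le\epsilon<1/2$, each mean lies inside its interval, at least $z$ standard deviations from both limits. Under independence, $e^{-\lambda/(1-\epsilon)}\le p_*\le e^{-\lambda}$, so

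$$|p_*-e^{-\lambda}|\le\epsilon. \tag{1}$$

#### B. Yield estimator based on virtual parts

For $N\ge3$, let $\mathbf u$ be uniform on the $m$-dimensional sphere $\{\mathbf u\in\mathbb R^N:\sum u_n=\sum u_n^2=1\}$. Define the *virtual part*

$$\mathbf y(\mathbf u)=\sum_n u_n\mathbf y_n .$$

For each fixed $\mathbf u$, it has the same distribution as a real part. Two virtual parts have cross-covariance $\rho\boldsymbol\Sigma$, where $\rho=\mathbf u\cdot\mathbf u'$. For independent uniform $\mathbf u$ and $\mathbf u'$,

$$\rho=\frac1N+\frac{N-1}{N}W, \tag{2}$$

where $W$ has density

$$\frac{\Gamma((m+1)/2)}{\sqrt\pi\,\Gamma(m/2)}(1-w^2)^{m/2-1},\qquad -1<w<1 .$$

With the data held fixed, define

$$\hat q_d=\Pr\nolimits_{\mathbf u}\big(y_d(\mathbf u)\notin S_d\big),\qquad \hat p_3=\prod_d(1-\hat q_d). \tag{3}$$

Here $\hat q_d$ is the unbiased estimator of [2]. It depends only on the sample mean and variance of characteristic $d$. Under independence, $\hat p_3$ is unbiased for $p_*$.

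**Lemma 1** (joint exceedances). *Let $(Z,Z_\rho)$ be standard normal with correlation $\rho\in(-1,1]$. For $\zeta>0$, put $T(\zeta,\rho)=\Pr(Z_\rho>\zeta\mid Z>\zeta)$. Then*

$$T(\zeta,\rho)\le\exp\Big(-\frac{\zeta^2}{2}\cdot\frac{1-\rho}{1+\rho}\Big). \tag{4}$$

*If $N\ge3$ and $\rho$ is distributed as in (2), then $\mathbb E\,T(\zeta,\rho)\sim\kappa_N(\zeta^2/2)^{-m/2}$ as $\zeta\to\infty$, where*

$$\kappa_N=\frac{\Gamma((N-1)/2)^2}{2\pi\,\Gamma(N/2)}\Big(\frac{4N}{N-1}\Big)^{(N-2)/2}. \tag{5}$$

The proof is in Appendix A.

**Theorem 1** (exact minimax MSE). *Suppose that the characteristics are independent.*

*(i) If $N\ge3$, the worst-case MSE of $\hat p_3$ is at most $(1+o(1))\frac{\kappa_N}{2e}L^{-(N-2)/2}$, uniformly in $D$.*

*(ii) If $N\ge3$ and $K>2$, then*

$$R_N\sim\frac{\kappa_N}{2e}\,L^{-(N-2)/2}.$$

*(iii) If $K>2$, then $\liminf R_2>0$.*

Part (i) follows from Lemma 1. For the lower bounds, we add a large population of much more reliable characteristics. It barely changes the yield, but it masks the evidence that a biased estimator would use. Details are in Appendices A and B.

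#### C. Yield estimator based on variance inflation

Now let $N=2$. For $0\le v<\ell$, let $Y_v$ be the number of indices $d$ for which

$$\frac{y_{1,d}+y_{2,d}}2+\sqrt{\frac{\ell+v}{\ell-v}}\cdot\frac{y_{1,d}-y_{2,d}}2\notin S_d .$$

The variable on the left has mean $\mu_d$ and variance $\sigma_d^2/(1-v/\ell)$, where $\sigma_d^2=\Sigma_{dd}$. We use estimators of the form

$$\hat\lambda=\sum_jc_jY_{v_j},\qquad \hat p_4=\exp\big(-\max(\hat\lambda,0)\big), \tag{6}$$

with nonrandom $c_j$ and $v_j$ that may depend on $\epsilon$ and $D$.

**Theorem 2** (estimation from two parts). *Suppose that the characteristics are independent. If $K\le2$, then $R_2\to0$. If $K<2$, there is $c=c(K)>0$ such that $R_2\le\epsilon^c$ for all small $\epsilon$.*

The proof reduces the choice of coefficients to approximating a constant by sums of exponentials; see Appendix C.

**Corollary of Theorems 1 and 2** (number of parts needed). *Suppose that the characteristics are independent and $D\ge1/\epsilon$. The least $N$ for which $R_N\to0$ is two if $K\le2$ and three if $K>2$.*

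Appendix E rules out $N=1$.

### 2.2. Estimation of Yields from Correlated Characteristics

#### A. Yield estimator based on the fraction of conforming virtual parts

For $N\ge3$, define

$$\hat p_5=\Pr\nolimits_{\mathbf u}\big(\mathbf y(\mathbf u)\in S\big).$$

This estimator is unbiased for every $\boldsymbol\Sigma$. For $N=3$, the virtual parts trace an ellipse through the three observations, and $\hat p_5$ is the angular fraction of that ellipse inside $S$.

**Theorem 3** (unknown correlation).

*(i) For $N\ge3$ and $0\le\beta<1$, there is $C=C(N,\beta)$ such that, for all small $\epsilon$ and all $D$,*

$$\sup_{\mathcal P(D,\epsilon,\epsilon^{-\beta})}\mathbb E\big[(\hat p_5-p_*)^2\big]\le C\,L^{-(N-2)/2}.$$

*(ii) If $D\ge1/\epsilon$, then $\liminf R_N(D,\epsilon,1/\epsilon)>0$ for every fixed $N$.*

By Theorem 1, the order in (i) is optimal when $K>2$. The proof, in Appendix D, shows that conformance is noise sensitive.

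#### B. Discussion

With three parts and $\lambda$ of order one, about $\sqrt L$ characteristics come close enough to a limit to contribute to (3). Each contributes about $1/\sqrt L$, and their sum concentrates. With two parts, the sphere consists of two points, so this averaging is absent. Extrapolation replaces it when $K\le2$, but nothing can replace it when $K>2$.

These results rely on the Gaussian shape of the tails. A process with yield $1/2$ and the same process conditioned on conformance have sample distributions that overlap by $2^{-N}$. Thus, without a shape assumption, no fixed $N$ suffices.

## 3. Results

### 3.1. Comparison with Counting and Plug-In Estimation

As in [1], let $\hat p_1$ be the fraction of conforming parts. Let $\hat p_2$ be the probability of $S$ under independent Gaussians with the sample means and unbiased sample variances.

**Proposition 1** (inconsistency of $\hat p_1$ and $\hat p_2$). *Let $N\ge2$ and $D\ge1/\epsilon$. Over $\mathcal P(D,\epsilon,1)$, the worst-case MSE of $\hat p_1$ is $1/(4N)$, and that of $\hat p_2$ tends to $1$.*

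The proof is in Appendix E. In this regime the Gaussian assumption is valuable, but substituting estimated parameters is the wrong way to use it.

### 3.2. Size of the Constants

Table 1 evaluates Theorem 1 for the smallest sample sizes.

**Table 1.** Asymptotic worst-case MSEs for independent characteristics and $K>2$.

| $N$ | $\hat p_1$ | $\hat p_2$ | Minimax |
|---|---|---|---|
| 2 | $1/8$ | $1$ | bounded away from $0$ |
| 3 | $1/12$ | $1$ | $\sqrt6/(2e\pi^{3/2}\sqrt L)$ |
| 4 | $1/16$ | $1$ | $1/(3eL)$ |

For $\epsilon=10^{-6}$ and $N=4$, the leading term is about $0.0089$, against $0.0625$ for counting. Convergence is only logarithmic, so this figure is not a finite-$\epsilon$ guarantee.

## 4. Conclusions

When Gaussian characteristics are independent and each fails with vanishing probability, three parts determine the yield in the limit. Two parts do so precisely when $D\le\epsilon^{-2-o(1)}$. Three parts also suffice under unknown correlation with largest eigenvalue at most $\epsilon^{-\beta}$, $\beta<1$.

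The best exponent in Theorem 2 and the exact constant in Theorem 3 remain open. It would also be useful to test $\hat p_3$ and $\hat p_5$ as inputs to the Bayesian Optimization procedure of [1].

## Appendix A. Proof of Lemma 1 and Theorem 1(i)

In the appendices, $C$ and $c$ denote positive constants that do not depend on $\epsilon$, $D$ or the unknown distribution.

**Proof of Lemma 1.** Both exceedances together imply $Z+Z_\rho>2\zeta$, an event of probability $\bar\Phi(\zeta\sqrt{2/(1+\rho)})$. Since $e^{x^2/2}\bar\Phi(x)$ decreases, (4) follows.

Put $1-\rho=2s/\zeta^2$ with $s$ fixed. Given $Z>\zeta$, the variable $\zeta(Z_\rho-\zeta)$ converges in law to $\mathcal E-2s+2\sqrt s\,Z'$. Here $\mathcal E$ is standard exponential and $Z'$ is an independent standard normal. Integrating over $Z'$ gives the Hüsler–Reiss limit [11],

$$T(\zeta,\rho)\to2\bar\Phi(\sqrt s).$$

By (2), the density of $1-\rho$ at $x\downarrow0$ is asymptotic to $c_0x^{m/2-1}$, where

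$$c_0=\frac{\Gamma((m+1)/2)}{2\sqrt\pi\,\Gamma(m/2)}\Big(\frac{2N}{N-1}\Big)^{m/2}.$$

On $\{W\ge0\}$, this density is at most $Cx^{m/2-1}$, and (4) gives $T\le e^{-s/2}$. On $\{W<0\}$, (4) gives $T\le e^{-\zeta^2/4}$. Dominated convergence yields

$$(\zeta^2/2)^{m/2}\,\mathbb E\,T\to c_0\int_0^\infty s^{m/2-1}\,2\bar\Phi(\sqrt s)\,ds=\frac{2c_0}{m}\,\mathbb E|Z'|^m=\kappa_N .\qquad\square$$

**Proof of Theorem 1(i).** The moment $\mathbb E\hat q_d^2$ is the probability that two virtual parts, with independent $\mathbf u$ and $\mathbf u'$, both violate $S_d$.

Violations on the same side contribute at most $q_d\sup_{\zeta\ge z}\mathbb E\,T(\zeta,\rho)$. For opposite sides, replace both standardized distances to the limits by the smaller one, and apply (4) with correlation $-\rho\le1-2/N$. Their contribution is at most $2q_de^{-\ell/(N-1)}$. Hence

$$\operatorname{Var}\hat q_d\le r\,q_d(1-q_d)^2,\qquad r=r(\epsilon)\sim\kappa_NL^{-m/2}.$$

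By independence and $p_*\le e^{-\lambda}$,

$$\operatorname{Var}\hat p_3\le p_*^2\Big(\prod_d(1+rq_d)-1\Big)\le r\lambda e^{-(2-r)\lambda}\le\frac{r}{e(2-r)} .\qquad\square$$

## Appendix B. Proof of Theorem 1(ii) and (iii)

### Appendix B.1. The Prior

We may take $S_d=[0,1]$ and restrict estimators to $[0,1]$. Fix $\theta_*\in(2,K)$, $\eta\in(0,1)$ and

$$1=\theta_0<\theta_1<\dots<\theta_k<\theta_*/2 .$$

Fix real numbers $c_1,\dots,c_k$ with nonzero sum. Put $c_0=0$, $w_0=1/2$, and $w_i=\eta/k$ for $1\le i\le k$. Sums over $i$ run from $0$ to $k$. For $i\in\{0,\dots,k,*\}$, let

$$\zeta_i=\sqrt{2\theta_iL},\qquad Q_i=\bar\Phi(\zeta_i)=\epsilon^{\theta_i+o(1)} .$$

Then $Q_i\le\epsilon/2$, and $D'=\lceil\eta/Q_*\rceil\le D$ for small $\epsilon$.

Draw $t\in[-\delta,\delta]$ with density $\delta^{-1}\cos^2(\pi t/(2\delta))$. For $N\ge3$, take $\delta=L^{-1/8}$. For $N=2$, take a constant $\delta>0$ with $\delta|c_i|\le w_i/2$ for all $i$.

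Given $t$, assign each $d\le D'$ independently to type $i\in\{0,\dots,k\}$ with probability $(w_i+tc_i)/(D'Q_i)$, and otherwise to type $*$. The probability of type $*$ tends to one.

Draw $\ln\sigma_d$ independently and uniformly from $[-2M,-M]$, and set $\mu_d=\zeta_i\sigma_d$ for type $i$. Give the remaining characteristics mean $1/2$ and standard deviation $e^{-M}$.

Let $M\to\infty$ with everything else fixed. The prior is eventually supported on $\mathcal P(D,\epsilon,1)$, and the yield converges uniformly to

$$\tilde p=\prod_{d\le D'}\big(1-Q_{\mathrm{type}(d)}\big).$$

The sample of a characteristic of type $i$ is $\sigma_d\mathbf X_d$, where $\mathbf X_d\sim\mathcal N(\zeta_i\mathbf 1,\mathbf I_N)$. Given $\mathbf X_d$, the law of $\ln\|\sigma_d\mathbf X_d\|$ is within total variation $|\ln\|\mathbf X_d\||/M$ of the uniform law on $[-2M,-M]$. The lengths therefore carry no information in the limit.

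The direction of the component of $\mathbf X_d$ orthogonal to $\mathbf 1$ is uniform and independent of the type and of the angle $\alpha_d$ between $\mathbf X_d$ and $\mathbf 1$. Consequently, $R_N$ is at least the Bayes risk for estimating $\tilde p$ from $\alpha_1,\dots,\alpha_{D'}$.

Given $t$, the sum $\sum_{d\le D'}Q_{\mathrm{type}(d)}$ has variance $O(\epsilon)$ and mean

$$\lambda(t)=D'Q_*+\sum_i(w_i+tc_i)(1-Q_*/Q_i).$$

By (1), $\tilde p$ is within $O(\sqrt\epsilon)$ of $F(t)=e^{-\lambda(t)}$ in root mean square.

Let $I(t)$ be the Fisher information of the angles. Their density is positive and polynomial in $t$, and the prior has information $\pi^2/\delta^2$. The van Trees inequality [12] thus gives, for every estimator,

$$\mathbb E\big(\hat p-F(t)\big)^2\ge\frac{(\mathbb E F'(t))^2}{\mathbb E I(t)+\pi^2/\delta^2}. \tag{A1}$$

### Appendix B.2. The Fisher Information

The component of $\mathbf X_d$ along $\mathbf 1$ is $\mathcal N(\sqrt N\zeta_i,1)$. The length of the orthogonal component is an independent $\chi_{N-1}$ variable. Polar coordinates give the density of the angle for type $i$:

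$$g_i(\alpha)=\frac{\sin^m\alpha\;e^{-\theta_iLN\sin^2\alpha}\,J(\sqrt N\zeta_i\cos\alpha)}{2^{(N-3)/2}\,\Gamma((N-1)/2)},\qquad 0<\alpha<\pi . \tag{A2}$$

Here $J(x)=\mathbb E[\max(Z+x,0)^{N-1}]$ is positive and increasing, and $J(x)\sim x^{N-1}$ as $x\to\infty$. Put

$$G_i=g_i/Q_i,\qquad H=\eta G_*+\sum_iw_iG_i,$$

$$h_\theta(v)=A\,\theta^{N/2}e^{\theta v},\qquad A=\frac{2\sqrt\pi}{\Gamma((N-1)/2)}\Big(\frac{N-1}{N}\Big)^{m/2}.$$

**Lemma A1.** *Let $f=\sum_ic_ih_{\theta_i}$. As $\epsilon\to0$,*

$$L^{-m/2}\int_0^\pi\frac{(\sum_ic_iG_i)^2}{H}\,d\alpha\to\int_{\mathbb R}\frac{f^2}{\eta h_{\theta_*}+\sum_iw_ih_{\theta_i}}\,dv<\infty .$$

**Proof of Lemma A1.** For $\alpha<\pi/2$, substitute $v=L(1-N\sin^2\alpha)$. We use (A2) and $e^{\theta_iL}Q_i\sim1/(\sqrt{2\pi}\,\zeta_i)$.

On $|v|\le L/2$, both $\sin\alpha$ and $\cos\alpha$ are bounded away from zero. Therefore $L^{-m/2}G_i\,|d\alpha/dv|$ lies between constant multiples of $e^{\theta_iv}$. For fixed $v$, we have $\sin^2\alpha\to1/N$ and $|d\alpha/dv|\sim1/(2L\sqrt{N-1})$, so this quantity tends to $h_{\theta_i}(v)$.

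The transformed integrand is bounded by $Ce^v$ for $v<0$ and by $Ce^{-(\theta_*-2\theta_k)v}$ for $v>0$. Dominated convergence gives the stated limit on this region.

On $v>L/2$, we have $G_i^2/G_*\le L^Ce^{-(\theta_*-2\theta_k)L/2}$ for $i\le k$. This region is negligible.

Elsewhere, bound the integrand by $C\sum_iG_i$. The integral of $G_i$ over $v<-L/2$ is at most $L^Ce^{-L/2}$. Its integral over $\alpha\ge\pi/2$ equals $\bar\Phi(\sqrt N\zeta_i)/Q_i$, which tends to zero. $\square$

Let $f_t$ be the mixture density of one angle. Then

$$I(t)=\int_0^\pi\frac{\big(\sum_ic_i(G_i-g_*/Q_i)\big)^2}{D'f_t}\,d\alpha .$$

Uniformly in $t$, we have $D'f_t\ge(1-o(1))H$ for $N\ge3$, and $D'f_t\ge H/2$ for $N=2$. The terms $g_*/Q_i$ are negligible, because $\theta_*>2\theta_i$ implies

$$\int\frac{(g_*/Q_i)^2}{H}\,d\alpha\le\frac{Q_*}{\eta Q_i^2}\to0 .$$

For $N=2$, Lemma A1 shows that $I(t)$ is bounded, while $|\mathbb EF'(t)|$ stays away from zero. Thus (A1) proves (iii).

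For $N\ge3$, we have $\lambda(t)\to\frac12+2\eta$ and $\lambda'(t)\to\sum_ic_i$ uniformly, and $\delta^{-2}=o(L^{m/2})$. Put $H_0=\frac12h_1+\eta h_{\theta_*}$, which is no larger than the limiting denominator in Lemma A1. Then (A1) gives

$$\liminf L^{m/2}R_N\ge e^{-1-4\eta}\,\frac{(\sum_ic_i)^2}{\int f^2/H_0\,dv}. \tag{A3}$$

### Appendix B.3. The Least Favorable Direction

Define

$$\psi(v)=\frac{\max(-v,0)^{m/2}}{A\,\Gamma(N/2)} .$$

Gamma integrals and the duplication formula give

$$\int\psi h_\theta\,dv=1\quad(\theta>0),\qquad \int\psi^2h_1\,dv=\frac{\Gamma(N-1)}{A\,\Gamma(N/2)^2}=\kappa_N .$$

In particular, $\sum_ic_i=\int\psi f\,dv$.

The functions $h_\theta$ with $1<\theta<\theta_*/2$ span a dense subspace of $L^2(dv/H_0)$. Indeed, suppose that $g$ is orthogonal to all of them. By Cauchy–Schwarz, the transform $\int e^{\theta v}g/H_0\,dv$ is analytic in the strip $1/2<\operatorname{Re}\theta<\theta_*/2$. It vanishes on a real interval, and hence throughout the strip. Uniqueness of the Fourier transform gives $g=0$.

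We can therefore choose $f$ arbitrarily close to $\psi H_0$ in this space. The fraction in (A3) then approaches $\int\psi^2H_0\,dv\ge\kappa_N/2$. Letting $\eta\to0$ and using part (i) proves (ii). $\square$

## Appendix C. Proof of Theorem 2

### Appendix C.1. Reduction to Approximation

Craig's formula [13] states that

$$\bar\Phi(x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\phi)}\,d\phi,\qquad x\ge0 .$$

Apply it with $x=\zeta\sqrt{1-v/\ell}$ to each of the $2D$ standardized distances $\zeta\ge z$, and put $\theta=\zeta^2/(z^2\sin^2\phi)$. This gives a positive measure $\nu$ on $[1,\infty)$ with

$$\mathbb EY_v=\int e^{v\theta}d\nu,\qquad\int d\nu=\lambda,\qquad\int e^{\ell\theta}d\nu=D .$$

Independence across $d$ and Hölder's inequality imply, for $v\le v'$,

$$\operatorname{Cov}(Y_v,Y_{v'})\le\mathbb EY_v\le(1+\lambda)D^{v/\ell}. \tag{A4}$$

Associate with (6) the function $P(\theta)=\sum_jc_je^{v_j\theta}$, so that $\mathbb E\hat\lambda=\int P\,d\nu$. Write $\operatorname{sd}$ for standard deviation, and suppose that

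$$|P(\theta)-1|\le\delta\big(1+e^{\ell\theta}/D\big)\quad(\theta\ge1),\qquad \operatorname{sd}(\hat\lambda)\le\delta'\sqrt{1+\lambda}. \tag{A5}$$

Then the root MSE of $\hat\lambda$ is at most $(\delta+\delta')(1+\lambda)$. For $x\ge0$, convexity gives

$$|e^{-x}-e^{-\lambda}|\le|x-\lambda|\,\frac{1-e^{-\lambda}}{\lambda}\le\frac{2|x-\lambda|}{1+\lambda}.$$

By (1), the root MSE of $\hat p_4$ is at most $2(\delta+\delta')+\epsilon$. It remains to construct $P$.

### Appendix C.2. The Case $K<2$

Choose $K'\in(\max(K,1),2)$, so that eventually $D\le e^{K'\ell}$. Fix $B$ with $B^{1-K'/2}\ge8e$, and put

$$n=\Big\lfloor\frac{\ell}{3\ln B}\Big\rfloor,\qquad s=B^{\theta-K'},\qquad s_0=B^{1-K'},\qquad j_0=\lceil ns_0/2\rceil,$$

$$P(\theta)=\sum_{j=j_0}^n\binom nj s^j(1-s)^{n-j}.$$

The exponents of $P$ are $v=k\ln B\le\ell/3$, for $j_0\le k\le n$.

For $s_0\le s\le1$, the binomial Chernoff bound gives $|1-P|\le e^{-ns_0/8}$. For $s>1$, every $j<j_0$ satisfies $n-j\ge n/2$, so

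$$|1-P|\le\sum_{j<j_0}\binom njs^j(s-1)^{n-j}\le2^{-n/2}(3s-2)^n\le2^{-n/2}s^{3n}\le2^{-n/2}\frac{e^{\ell\theta}}{D}.$$

The coefficient of $s^k$ in $P$ has absolute value at most $2^k\binom nk\le(4e/s_0)^k$. By (A4) and the triangle inequality,

$$\frac{\operatorname{sd}(\hat\lambda)}{\sqrt{1+\lambda}}\le\sum_{k\ge j_0}\Big(\frac{4e}{s_0}\Big)^kB^{-K'k}B^{K'k/2}=\sum_{k\ge j_0}\big(4eB^{K'/2-1}\big)^k\le2^{1-j_0}.$$

Thus (A5) holds with $\delta,\delta'\le e^{-cL}$.

### Appendix C.3. The Case $K=2$

Fix $\delta>0$ and an integer $n\ge3/\delta^2$. Let

$$P_1(\theta)=\frac1n\sum_{j=1}^ne^{j(\theta-1)} .$$

For fixed $v$, we have $D^{v/\ell}\to e^{2v}$. By (A4), the statistic associated with $P_1$ has variance at most

$$(1+o(1))\frac{1+\lambda}{n^2}\sum_{j,k=1}^ne^{-|j-k|}\le\delta^2(1+\lambda)$$

for small $\epsilon$.

The function $F=1-P_1$ is continuous and vanishes at $1$. Take a grid $1=s_0<s_1<\dots<s_k=3$ on whose cells $F$ oscillates by at most $\delta/4$. For $w>0$, consider

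$$\sum_{j=1}^k\big(F(s_j)-F(s_{j-1})\big)\Big(1-\exp\big(-e^{w(\theta-s_j)}\big)\Big). \tag{A6}$$

For large $w$, all but at most one of the second factors are uniformly close to $\mathbf 1\{\theta>s_j\}$, and the exceptional factor lies in $[0,1]$. So (A6) is within $3\delta/4$ of $F$ on $[1,3]$.

Expand the outer exponentials to write (A6) as $\sum_ic_ie^{v_i\theta}$. Then

$$\sum_i|c_i|e^{v_i}\le\sum_j|F(s_j)-F(s_{j-1})|\Big(\exp\big(e^{-w(s_j-1)}\big)-1\Big),$$

and the right side tends to zero as $w\to\infty$.

Fix a large $w$ and truncate the series. This gives a finite sum $P_2$, independent of $\epsilon$, with $|P_2-F|\le\delta$ on $[1,3]$ and $\sum_i|c_i|e^{v_i}\le\delta$. By (A4), its statistic has standard deviation at most $2\delta\sqrt{1+\lambda}$ for small $\epsilon$.

Take $P=P_1+P_2$, and let $\bar v$ be its largest exponent. On $[1,3]$, we have $|P-1|\le\delta$. For $\theta>3$ and small $\epsilon$,

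$$|P-1|\le Ce^{\bar v\theta}\le\delta e^{\ell\theta}/D,$$

because $e^{3\ell}/D\to\infty$. Hence (A5) holds with $\delta'=3\delta$, and $\limsup\sqrt{R_2}\le8\delta$. Since $\delta$ is arbitrary, $R_2\to0$. $\square$

## Appendix D. Proof of Theorem 3

**Proof of (i).** Standardize the coordinates, so that a part is $\mathbf X\sim\mathcal N(\mathbf 0,\boldsymbol\Omega)$, where $\boldsymbol\Omega$ is the correlation matrix. Put $\Lambda=\epsilon^{-\beta}$. Let $\mathbf X_\rho$ be a jointly Gaussian copy with cross-covariance $\rho\boldsymbol\Omega$. The Hermite expansion of $\mathbf 1_S$ gives

$$V(\rho):=\operatorname{Cov}\big(\mathbf 1_S(\mathbf X),\mathbf 1_S(\mathbf X_\rho)\big)=\sum_{k\ge1}V_k\rho^k,\qquad V_k\ge0,\quad V(1)\le\tfrac14 .$$

The MSE of $\hat p_5$ equals $\mathbb EV(\rho)$, with $\rho$ as in (2).

For $0<s<1$, let $U(\mathbf x)=\Pr(\mathbf x+\sqrt{1-s}\,\mathbf X\in S)$. The same expansion gives

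$$V'(s)=\mathbb E\big[(\nabla U^{\top}\boldsymbol\Omega\,\nabla U)(\sqrt s\,\mathbf X)\big]\le\Lambda\,\mathbb E\|\nabla U(\sqrt s\,\mathbf X)\|^2 .$$

For a facet $F$ of $S$, let $U_F(\mathbf x)\ge0$ be the integral over $F$ of the density of $\mathbf x+\sqrt{1-s}\,\mathbf X$. Each partial derivative of $U$ is the difference of two such functions, so $\|\nabla U\|^2\le\sum_FU_F^2$.

Suppose that $F$ lies in the hyperplane $x_d=\pm\zeta_F$, where $\zeta_F\ge z$. Put $w_F=\Pr(\mathbf X\in S\mid X_d=\pm\zeta_F)$. The quantity $\mathbb E\,U_F(\sqrt s\,\mathbf X)^2$ is the integral of the density of $(\mathbf X,\mathbf X_s)$ over $F\times F$.

Enlarge the second copy of $F$ to its hyperplane. Given $X_d$, the $d$th coordinate of $\mathbf X_s$ is independent of $\mathbf X$. Therefore

$$\mathbb E\,U_F(\sqrt s\,\mathbf X)^2\le w_F\,\varphi_s(\zeta_F,\zeta_F),$$

where $\varphi_s$ is the standard bivariate normal density with correlation $s$.

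Plackett's identity [14] gives

$$\int_0^t\varphi_s(\zeta,\zeta)\,ds=\bar\Phi(\zeta)T(\zeta,t)-\bar\Phi(\zeta)^2 .$$

Together with (4), this yields

$$V(t)\le\Lambda\,e^{-\ell(1-t)/(1+t)}\sum_Fw_F\bar\Phi(\zeta_F).$$

The last sum is at most one, by an argument of Nazarov [15]. Transform $\mathbf X$ linearly into a standard normal vector. Then $w_F\bar\Phi(\zeta_F)$ is the Gaussian measure of the prism swept out by moving $F$ along its outer normal. The open prisms are disjoint, since each point has a unique nearest point in the transformed box and distinct facets have distinct outer normals.

Fix $t\in(0,1)$ with $(1-t)/(1+t)>\beta$. For small $\epsilon$, we obtain $V(t)\le e^{-cL}$, and this also bounds $|V(\rho)|$ for $|\rho|\le t$.

For $|\rho|=t^a$ with $0\le a\le1$, Hölder's inequality gives $|V(\rho)|\le V(t)^aV(1)^{1-a}$. Moreover, $a\ge(1-|\rho|)/\ln(1/t)$. After decreasing $c$,

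$$|V(\rho)|\le e^{-cL(1-|\rho|)}\qquad(-1\le\rho\le1).$$

By (2), $\rho$ stays away from $-1$, and $1-\rho$ has density $O(x^{m/2-1})$ near zero. Hence $\mathbb EV(\rho)\le CL^{-m/2}$. $\square$

We next use Le Cam's two-point bound [16]. If two sample distributions $P,P'$ have targets that differ by $\Delta$, then every estimator has MSE at least

$$\frac{\Delta^2}{4}\int\min(dP,dP') \tag{A7}$$

under one of them. The integral is at least $\frac12e^{-\mathrm{KL}(P\|P')}$, where $\mathrm{KL}$ is the Kullback–Leibler divergence.

**Proof of (ii).** Take $S_d=[0,1]$ and $D_0=\lfloor1/\epsilon\rfloor$. With independent standard normal variables $\xi_0,\xi_1,\dots$, consider the two processes

$$y_d=1+\sigma\Big(\xi_d+\frac{\xi_0-j}{z}-z\Big),\qquad d\le D_0,\quad j\in\{1,2\}.$$

Let the other characteristics be independent of these and of each other, with mean $1/2$ and standard deviation $\sigma$. Choose $\sigma$ so small that only the $D_0$ upper limits matter, up to an arbitrarily small error.

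Each of these limits is exceeded with probability at most $\bar\Phi(\sqrt{z^2+1})<\epsilon$. The largest eigenvalue of the correlation matrix is at most $D_0$. Thus both processes belong to $\mathcal P(D,\epsilon,1/\epsilon)$.

Since $\bar\Phi(z+x/z)/\epsilon\to e^{-x}$, their yields tend to the distinct numbers $\mathbb E\exp(-e^{\xi_0-j})$. The processes differ by a unit shift of $\xi_0$, so the divergence for $N$ parts is at most $N/2$. Now apply (A7). $\square$

## Appendix E. Proof of the Corollary and Proposition 1

When $D\ge1/\epsilon$, the choice $q_d=1-2^{-1/D}\le\epsilon$ gives a distribution $P_0\in\mathcal P(D,\epsilon,1)$ with yield $1/2$.

**Proof of the Corollary.** By Theorems 1 and 2, it remains to exclude $N=1$. Choose a compact set $S'$ in the interior of $S$ with $P_0(S')\ge1/3$. Draw $\boldsymbol\mu$ from $P_0(\cdot\mid S')$, and let all variances tend to zero.

The yield tends uniformly to one. The marginal law of a single part converges in total variation to $P_0(\cdot\mid S')$, whose overlap with $P_0$ is at least $1/3$. Applying (A7) to $P_0$ and this mixture gives $R_1\ge1/48$. $\square$

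**Proof of Proposition 1.** The MSE of $\hat p_1$ is $p_*(1-p_*)/N$, which attains its maximum $1/(4N)$ at $P_0$.

For $\hat p_2$, center $\lceil1/\epsilon\rceil$ characteristics in their intervals with $q_d=\epsilon^2$. Give the others total failure probability at most $\epsilon$. Then $p_*\to1$.

Each of the chosen characteristics is $\zeta\le2\sqrt L$ standard deviations from its limits. With probability at least $e^{-C\zeta}$, its sample mean exceeds $\mu_d$ and its sample standard deviation exceeds $\sigma_d\sqrt\zeta$. On this event, its fitted failure probability is at least $\bar\Phi(\sqrt\zeta)\ge e^{-C\zeta}$. By independence,

$$\mathbb E\hat p_2\le\big(1-e^{-4C\sqrt L}\big)^{1/\epsilon}\to0 .$$

The MSE of $\hat p_2$ therefore tends to one. $\square$
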